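# Intensity statistics and hot spots inside an open Anderson insulator in two and higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary wave intensity inside a lossless medium of dimension $d\ge2$, fed through $M$ equivalent channels attached at one place. The medium is a lattice of chaotic cavities, each an $N\times N$ GOE ($\beta=1$) or GUE ($\beta=2$) matrix with $N>2M$. We assume Anderson localization in the sense of fractional moments, which holds at weak intercavity coupling. The typical intensity at $x$ is then $e^{-2\gamma(x)+o(|x|)}$ for a norm $\gamma$. We prove that ${\rm Prob}(I>\lambda)=e^{\beta M\gamma(x)+o(|x|)}\lambda^{-1-\beta M/2}$, uniformly in $\lambda\ge e^{2\gamma(x)}$. The power law of a single cavity thus survives localization, and the high moments are not log-normal. The maximal intensity in the whole medium and the dwell time have tails $\lambda^{-1+o(1)}$, independently of $M$ and $\beta$. Their means truncated at $\lambda$ grow as $(\ln\lambda)^d$, with constants that we identify. For the total delay time integrated over a uniformly localized energy band, this law is self-averaging. The results on moments, maxima and delay times also hold for the Gaussian Anderson model with one channel.

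## I. Introduction

The purpose of this paper is to find out how bright a monochromatic wave can become inside a lossless disordered medium that localizes it.

For a single chaotic cavity the question can be treated in the Heidelberg approach [2,3]. The cavity is represented by a random matrix $H$ and the antennas by a matrix $W$ with $M$ columns. Incoming amplitudes ${\bf a}$ excite the field

$$u=(E-H+iWW^\dagger)^{-1}W{\bf a}.\tag{1}$$

Fyodorov and Safonova [1] computed the distribution of the local intensity $I=|u(r)|^2$ for broken time-reversal invariance. They found a density decaying as $I^{-(M+2)}$ and conjectured the exponent $\beta M/2+2$ in general. At perfect coupling they also showed that the rescaled maximum over many points has the law of a delay time. They closed by asking how Anderson localization changes these statistics.

Most of what is known concerns wires. Log-normal laws describe the far tail of the intensity in diffusive wires [4] and the intensity inside one-dimensional samples [5]. Very large intensities are attributed to narrow resonances [6]. These resonances also produce a $\tau^{-2}$ density of delay times [7] and a $\Gamma^{-1}$ density of widths [8,9].

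For $d\ge2$ the evidence is largely numerical or heuristic [8,10], and it points to departures from the one-dimensional log-normal picture [11,12]. Rigorous localization theory mostly gives upper bounds on Green's functions [13,14], and lower bounds are delicate even on strips [15]. Yet lower bounds are what the problem requires, because a site can be very bright only if it is coupled very weakly to all the antennas.

We answer the question for $d\ge2$, in the localized regime of a granular model of Wegner's type [16]. The main step is a sharp bound on the probability that a site is anomalously dark for all $M$ channels at once. It gives the single-point tail and the scale at which that tail begins. We then treat the brightest point of the whole medium and the delay times.

Several ingredients have precedents. The relation between bright and dark points is a form of the Mirlin–Fyodorov symmetry of the local density of states [17]. Tuning one site into resonance is used in [18], and polynomial inequalities for Green's functions in [19]. Subadditivity and the use of many parallel routes come from first-passage percolation [20]. Here they must be made to work in the presence of destructive interference.

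## II. The model and the main results

Let $d\ge2$, and let $\mathbb F=\mathbb R$ for $\beta=1$ and $\mathbb F=\mathbb C$ for $\beta=2$. Each $x\in\mathbb Z^d$ labels a cavity with $N$ sites $r=(x,j)$. For $t>0$ put

$$(H\psi)(x)=H_x\psi(x)+t\sum_{|y-x|=1}U_{xy}\psi(y),\qquad U_{yx}=U_{xy}^\dagger .\tag{2}$$

The $H_x$ are independent Hermitian matrices over $\mathbb F$ with density proportional to $\exp(-\beta N\,{\rm Tr}H_x^2/4)$. We consider two models.

* **Cavity lattice.** The $U_{xy}$ are independent Haar orthogonal ($\beta=1$) or unitary ($\beta=2$) matrices, and $N>2M$. The law of $H$ is *gauge invariant*: it is unchanged by a rotation of any one cavity.
* **Anderson model.** Here $N=M=\beta=1$ and $U_{xy}=1$.

The channels are attached to the first $M$ sites of cavity $0$, so the columns of $W$ are $\sqrt\kappa\,\delta_{(0,c)}$ with $\kappa>0$. A unit flux enters through the first channel. With $u$ given by (1), define

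$$I_r=|u(r)|^2,\qquad I_{\max}=\max_rI_r,\qquad \tau=\sum_rI_r .$$

The dwell time $\tau$ is a diagonal entry of the Wigner–Smith matrix in the normalization of [1]. Brackets denote the disorder average, and $\langle X;\mathcal A\rangle=\langle X1_{\mathcal A}\rangle$.

Write $G(x,y;z)$ for the $N\times N$ blocks of $(z-H)^{-1}$. Our standing assumption is the usual localization condition at the energy $E$: for some $0<s_0<1$ and $C,\mu>0$,

$$\sup_{0<\epsilon\le1}\big\langle\|G(0,x;E+i\epsilon)\|^{s_0}\big\rangle\le Ce^{-\mu|x|}.\tag{L}$$

If $t$ is small enough in terms of $d$ and $N$, the standard expansion [13,14] gives (L) at all energies with common constants.

Under (L) the limit $G=G(E+i0)$ exists. We check in Sec. III that

$$\gamma(x)=-\lim_{n\to\infty}n^{-1}\langle\ln\|G(0,nx)\|\rangle$$

extends to a norm on $\mathbb R^d$, and that $I_r=e^{-2\gamma(x)+o(|x|)}$ in probability. Let $V$ be the volume of the ball $\{\gamma\le1\}$.

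Two more constants are needed. Write $1/G(r,r)=\omega_0-H_{rr}$, where $\omega_0$ does not depend on $H_{rr}$. Let $f$ be the Gaussian density of $H_{rr}$, and let $\mathcal M_r$ be the event that $|G(r',r)|<|G(r,r)|$ for all $r'\ne r$. Set

$$\rho=\langle f(\omega_0)\rangle,\qquad \rho_*=\langle f(\omega_0);\mathcal M_r\rangle .\tag{3}$$

Both are positive, and $\rho$ is the mean density of states per site.

### A. Intensity at a single point

**Theorem 1.** *Assume* (L).

*(a) For the cavity lattice and every $\epsilon>0$ there is $C_\epsilon$ such that, for all $r=(x,j)$ with $x\ne0$ and all $\lambda\ge e^{2\gamma(x)}$,*

$$C_\epsilon^{-1}e^{-\epsilon|x|}\le\frac{{\rm Prob}(I_r>\lambda)}{e^{\beta M\gamma(x)}\,\lambda^{-1-\beta M/2}}\le C_\epsilon e^{\epsilon|x|}.\tag{4}$$

*(b) In both models, as $|x|\to\infty$, we have $\langle I_r\rangle\to\pi\rho/M$ and*

$$\langle I_r^q\rangle=e^{2(q-1)\gamma(x)+o(|x|)},\qquad 1\le q<1+\beta M/2.\tag{5}$$

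**Remark 1.** The power in (4) is the integrated form of the single-cavity tail $I^{-(\beta M/2+2)}$. Its onset at the inverse of the typical intensity is sharp on the exponential scale. Indeed, Markov's inequality gives ${\rm Prob}(I_r>\lambda)\le C/\lambda$, which excludes the lower bound in (4) for $\lambda\le e^{(2-c)\gamma(x)}$.

**Remark 2.** A log-normal law with the same typical value and the same mean would give $\langle I^q\rangle\approx e^{2q(q-1)\gamma(x)}$. The exponent in (5) is linear in $q$ instead.

### B. Maximal intensity and dwell time

Let $r_{\max}$ be the brightest site, with ties broken by a fixed order, and let $x_{\max}$ be its cavity.

**Theorem 2.** *Assume* (L) *in either model, and put $\ell=\frac12\ln\lambda$. For every bounded continuous $F$, as $\lambda\to\infty$,*

$$\ell^{-d}\langle\tau;\ \tau\le\lambda\rangle\to\frac{\pi N\rho}{M}\,V,\tag{6}$$

$$\ell^{-d}\big\langle I_{\max}F(x_{\max}/\ell);\ I_{\max}\le\lambda\big\rangle\to\frac{\pi N\rho_*}{M}\int_{\gamma(y)\le1}F(y)\,dy.\tag{7}$$

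*In particular, ${\rm Prob}(I_{\max}>\lambda)$ and ${\rm Prob}(\tau>\lambda)$ both equal $\lambda^{-1+o(1)}$.*

**Remark 3.** The link between the maximum and the delay time found in [1] persists, since the two truncated means are asymptotically proportional. The tail exponent, however, no longer depends on $M$ or $\beta$. Formal differentiation of (6) and (7) suggests tails proportional to $(\ln\lambda)^{d-1}/\lambda$. We prove only the integrated form.

### C. Frequency sweep in a single sample

Let $\mathcal I_r$ be the intensity at $r$ summed over the $M$ choices of incoming channel. Then $\tau_W=\sum_r\mathcal I_r$ is the trace of the Wigner–Smith matrix.

**Theorem 3.** *In either model, suppose that* (L) *holds with common constants on a compact interval $\mathcal E$. Then, as $\lambda\to\infty$,*

$$\ell^{-d}\int_{\mathcal E}\tau_W(E)\,1_{\{\tau_W(E)\le\lambda\}}\,dE\ \longrightarrow\ \pi N\int_{\mathcal E}\rho(E)V(E)\,dE\tag{8}$$

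*in $L^1$, and hence in probability.*

**Remark 4.** No disorder average is taken on the left of (8). An isolated resonance contributes $\pi$ to $\int\tau_W\,dE$, so (8) can be read as a Weyl law for resonances wider than $1/\lambda$. We make no claim about the poles themselves.

## III. Method and derivation of the results

### A. Green's functions as ratios of polynomials

We use the standard a priori bound [13]. For $0<s<1$, each entry $(r,r')$ of the Green's function of $H$, or of its restriction to any set of sites, has $s$-th moment at most $C_s$. This holds uniformly in the energy, after averaging over $H_{rr}$ and $H_{r'r'}$ alone.

The norm $\|G(E+i\epsilon)\delta_r\|$ increases as $\epsilon\downarrow0$, and by (L) it stays bounded almost surely. Hence the columns of $G$ converge in $\ell^2$. By Fatou's lemma, (L) and the a priori bound hold for the limit.

For a finite set $\Lambda$ of sites, $(G|_\Lambda)^{-1}=E-H|_\Lambda-\Sigma_\Lambda$. The Hermitian self-energy $\Sigma_\Lambda$ is independent of $H|_\Lambda$ and is supported on the sites coupled to the complement. It is finite by the a priori bound and Fatou's lemma.

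A *loss* is a block-diagonal matrix $\eta\ge0$ over $\mathbb F$, finitely supported and independent of $H$. In this subsection $\mathsf G=(E-H+i\eta)^{-1}$ for an arbitrary background loss with $\|\eta\|\le\kappa+1$. Constants do not depend on $\eta$. Put $Z=(\mathsf G|_\Lambda)^{-1}$ for a sufficiently large $\Lambda$, so that ${\rm Im}\,Z\ge0$. For a projection $P$ and a matrix $\xi\ge0$,

$${\rm Im}\,Z\ge aP\ \Longrightarrow\ \|PZ^{-1}P\|\le1/a,\qquad\qquad|\det(Z+i\xi)|\ge|\det Z|.\tag{9}$$

The first fact follows by taking the imaginary part of $\psi^\dagger Z\psi$. The second holds because $i\xi^{1/2}Z^{-1}\xi^{1/2}$ has nonnegative real part.

Call a complex $N\times N$ matrix *admissible* if $\beta=2$, or if $\beta=1$ and it is symmetric. For a finitely supported $\zeta=\oplus_y\zeta_y$ with admissible blocks, and sets $A,B$ of $k\le N$ sites each, define

$$\mathsf G_\zeta=(Z+\zeta)^{-1},\qquad D_\zeta=\frac{\det(Z+\zeta)}{\det Z},\qquad \mathcal N_\zeta(A,B)=D_\zeta\det\mathsf G_\zeta(A,B).$$

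A cavity label also stands for the set of its $N$ sites. By Jacobi's identity, $\mathcal N_\zeta\det Z$ is, up to sign, a minor of $Z+\zeta$. It is therefore a polynomial of degree at most $N$ in each block $\zeta_y-H_y$, and it is affine along rank-one directions.

For a finitely supported profile $\alpha:\mathbb Z^d\to[0,1]$ put

$$\mathcal N^*_\alpha(A,B)=\sup\big\{|\mathcal N_\zeta(A,B)|:\ \|\zeta_y\|\le\alpha_y,\ {\rm Im}\,\zeta\ge0\big\}.$$

We use three facts about a polynomial $p$ of degree at most $N$ in one admissible matrix, always applying them one block at a time. Let $\|p\|=\sup_{\|\zeta\|\le1}|p(\zeta)|$.

* (P1) $|p(\zeta)|\le\max(1,\|\zeta\|)^N\|p\|$.
* (P2) $\|p\|\le C_{\mathcal K}\sup_{\mathcal K}|p|$ for any fixed set $\mathcal K$ on which no nonzero $p$ vanishes identically.
* (P3) $\mathbb E\ln|p(\xi)|\ge\ln\|p\|-C$ if $\xi$ is distributed as $H_y$, or uniformly on $\{0\le\xi\le1\}$.

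These are Bernstein's inequality, the equivalence of norms, and the small-ball inequality for polynomials under log-concave measures [21].

The first lemma says that even the best tuning of the medium cannot enhance a minor by much.

**Lemma 1.** *For $0<s<1$, with $0/0=0$,*

$$\Big\langle\big(\mathcal N^*_\alpha(A,B)/|\det\mathsf G(A,B)|\big)^s\Big\rangle\le\exp\Big(C_s\sum_y\alpha_y^s\Big).$$

*It suffices to average over the blocks $H_y$ with $\alpha_y>0$.*

*Proof.* Choose a finite set $\mathcal S$ of Hermitian matrices over $\mathbb F$ which gives an interpolation formula

$$p(\zeta)=p(0)+\sum_{\xi\in\mathcal S}c_\xi(\zeta)\,[p(\xi)-p(0)],\qquad |c_\xi(\zeta)|\le C\|\zeta\|\ \text{ for }\|\zeta\|\le1 .$$

Applying it in every block gives

$$\mathcal N^*_\alpha\le\sum_{S\subset{\rm supp}\,\alpha}\ \prod_{y\in S}(C\alpha_y)\sum_{\xi\in(\mathcal S\cup\{0\})^S}|\mathcal N_\xi|.\tag{10}$$

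Fix $S$ and $\xi$. In the eigenbases of the $\xi_y$, the diagonal entries $v_j$ of the $H_y$ are independent Gaussians, independent of all other variables. Moreover $\mathcal N_\xi/\mathcal N_0=p(v-\xi)/p(v)$, with $p$ affine in each $v_j$. By Taylor's formula this is a sum of $2^{N|S|}$ terms $\partial_{j_1}\cdots\partial_{j_l}p/p$, with coefficients at most $C^l$.

Write each nonzero term as the product of the ratios of successive derivatives. The first ratio is $1/(v_{j_1}-a)$, and neither $a\in\mathbb C$ nor the other ratios depend on $v_{j_1}$. Integrating over $v_{j_1},v_{j_2},\dots$ in turn bounds the $s$-th moment of the term by $C_s^l$. Hence $\langle|\mathcal N_\xi/\mathcal N_0|^s\rangle\le C^{|S|}$, and (10) yields the bound $\prod_y(1+C\alpha_y^s)$. ∎

The second lemma controls interference between a route through $y$ and all other routes.

**Lemma 2.** *Let $g=\mathsf G(y,y)$. For all admissible $\Theta$ with $\|\Theta\|\le1$,*

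$$\big|\det[\mathsf G(A,B)-\mathsf G(A,y)\Theta\,\mathsf G(y,B)]\big|\le C(1+\|g\|)^N\mathcal N^*_{1_y}(A,B)\le e^{\chi}|\det\mathsf G(A,B)|.\tag{11}$$

*The first inequality is deterministic. In the second, $\chi\ge0$ and its average over $H_y$ is at most $C$. The same bounds hold for $|\det\mathsf G(A,Y)\det\mathsf G(Y,B)|$, where $Y$ is any set of $k$ sites of cavity $y$.*

*Proof.* If $\|\Theta\|\le1/(2+2\|g\|)$, then $\zeta_y=(1-\Theta g)^{-1}\Theta$ is admissible and has norm at most 1. It gives $\mathsf G_\zeta=\mathsf G-\mathsf G\Theta\mathsf G$ and $1/D_\zeta=\det(1-g\Theta)$. By (P2), the left side of (11) is then at most $C\mathcal N^*_{1_y}$. Property (P1) extends this to $\|\Theta\|\le1$ with the stated factor.

The linear part of $D_\zeta$ is ${\rm Tr}\,g\zeta_y$, so $\|g\|\le C\mathcal N^*_{1_y}(\emptyset,\emptyset)$. Lemma 1 now gives the second inequality. For the last assertion, let $\Theta$ be $\theta$ times the projection on $Y$ and extract the coefficient of $\theta^k$. ∎

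The third lemma guides a wave along a path with absorbing walls.

**Lemma 3.** *Let $\pi$ be a self-avoiding lattice path from $y$ to $y'$, and let $\alpha=1$ within distance 1 of $\pi$. Put $w_\pi=\prod_{v\in\pi}(2+\|H_v\|)^C$. Then $\mathcal N^*_\alpha(y,y')\ge1/w_\pi$, and for every cavity $x$,*

$$\mathcal N^*_\alpha(x,y)\le w_\pi\,\mathcal N^*_\alpha(x,y'),\qquad\mathcal N^*_\alpha(y,x)\le w_\pi\,\mathcal N^*_\alpha(y',x).$$

*Proof.* For the two displayed inequalities it suffices to treat one edge. Let $L=1+8d^2t$. By (P2), at the price of a constant we may compute $\mathcal N^*_\alpha(x,y)$ using $\zeta_v=i\xi_v$ with $L\le\xi_v\le2L$ on $y$, $y'$ and their neighbours. By continuity we may take ${\rm Im}\,\zeta_v>0$ on the rest of ${\rm supp}\,\alpha$, so that $\mathsf G_\zeta$ exists.

By (9), $\|\mathsf G_\zeta(y,y)\|\le1$, and the self-energy of the pair $\{y,y'\}$ has norm at most $(2dt)^2/L\le t/2$. Jacobi's identity for this pair gives

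$$|\det\mathsf G_\zeta(y,y')|\ge(t/2)^N\,(C+\|H_y\|+\|H_{y'}\|)^{-2N}.$$

Apply the deterministic part of Lemma 2 to $\mathsf G_\zeta$ and multiply by $|D_\zeta|$. With (P1) and (P2) this gives

$$|\mathcal N_\zeta(x,y)|\,|\det\mathsf G_\zeta(y,y')|\le C\mathcal N^*_\alpha(x,y').$$

This proves the first displayed inequality, and the second is symmetric.

Finally, take $\zeta=iL$ on $y$ and its neighbours. Then (9) gives $\mathcal N^*_\alpha(y,y)\ge c(C+\|H_y\|)^{-N}$. Moving one argument along $\pi$ gives the lower bound. ∎

Lemmas 1 and 3 and Hölder's inequality give the crude estimate

$$\langle|\det\mathsf G(x,y)|^{-s}\rangle\le e^{C_s(1+|x-y|)},\qquad0<s<1.\tag{12}$$

### B. The typical decay

**Lemma 4.** *The function $\gamma$ is a norm. Every entry and every singular value of $G(0,x)$ has modulus $e^{-\gamma(x)+o(|x|)}$ in probability, and $\langle\ln|\det G(0,x)|\rangle=-N\gamma(x)+o(|x|)$.*

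*Proof.* For $k\in\{1,N\}$ let $e^{-T_k(x,y)}$ be the modulus of the leading $k\times k$ minor of $G(x,y)$. By gauge invariance, the nonnegative variable $T_1(0,x)+\ln\|G(0,x)\|$ has bounded mean for $x\neq0$. Hence (12) and the a priori bound give $\langle|T_k(0,x)|\rangle\le C(1+|x|)$.

By Lemma 2, $T_k(x,z)\le T_k(x,y)+T_k(y,z)+\chi$. So $m_k(x)=\langle T_k(0,x)\rangle+C$ is even and subadditive. It follows that $m_k(x)=\gamma_k(x)+o(|x|)$ for a seminorm $\gamma_k$. Here $\gamma_1=\gamma$, and (L) gives $\gamma(x)\ge\mu|x|/s_0$.

Chain the triangle inequality along $0,z,\dots,nz$. The ergodic theorem gives

$$\limsup_{n\to\infty}\big\langle(T_k(0,nz)/n-m_k(z))_+\big\rangle\le C .$$

Taking $z$ long and almost parallel to $x$ shows that $\langle(T_k(0,x)-\gamma_k(x))_+\rangle=o(|x|)$. Since the mean of $T_k(0,x)$ is $\gamma_k(x)+o(|x|)$, we get $T_k(0,x)-\gamma_k(x)=o(|x|)$ in $L^1$.

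It remains to show that $\gamma_N=N\gamma$. This is trivial for $N=1$, and it is proved in Appendix A for the cavity lattice. ∎

With $K=W^\dagger GW$ we have $u=GW(1+iK)^{-1}{\bf a}$. Lemma 4 and gauge invariance at $x$ therefore give the typical value $I_r=e^{-2\gamma(x)+o(|x|)}$.

### C. Anomalously dark points

**Proposition 5.** *Let the background loss be $\kappa$ on all of cavity $0$. For every $0<s<1$,*

$$\langle|\det\mathsf G(0,x)|^{-s}\rangle\le e^{sN\gamma(x)+o(|x|)}.\tag{13}$$

The same holds for $\mathsf G(x,0)$, because $H^T$ has the law of $H$.

*Proof.* By compactness we may assume that $x/|x|$ converges. Fix $\epsilon>0$. Choose $z\in\mathbb Z^d$ with direction within $\epsilon$ of the limit, with $|z|>1/\epsilon$, and with

$$\langle\ln|\det G(0,z)|\rangle\ge-N\gamma(z)-\epsilon|z| .$$

Put $n=\lfloor|x|/|z|\rfloor\le\epsilon|x|$. Constants $C$ below do not depend on $\epsilon$, $z$ or $\delta$.

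A *lane* is a sequence $y_i=y_0+iz$, $0\le i\le n$. For small $\delta>0$ let $Q_i$ be the cube of radius $R=\lceil\ln^2\delta\rceil$ about $y_i$. The *tube* $\mathcal T$ consists of the cavities within distance 1 of these cubes. We use only lanes with $0\notin\mathcal T$. Let $Y=\mathcal T\cap(y_0+\mathbb Zz)$.

Define an auxiliary medium by two changes:

* Replace $H_y$, $y\in Y$, by independent copies $H'_y$, and set $H'_y=H_y$ elsewhere.
* Add the loss $\delta(1+\xi_y)$ at each $y\in\mathcal T$, with $\xi_y$ independent and uniform on $\{0\le\xi\le1\}$.

Let $G'$ be its Green's function, and let $\mathbb E'$ be the average over the new variables.

*Step 1: comparison with the original medium.* Suppose that $\alpha=1$ on $Y$ and $\alpha\ge2\delta$ on $\mathcal T$. We claim that

$$\mathbb E'\ln|\det G'(y_0,y_n)|\le\ln\mathcal N^*_\alpha(y_0,y_n)+C\sum_{y\in Y}\ln(2+\|H_y\|).\tag{14}$$

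Indeed, $\det G'(y_0,y_n)=\mathcal N_\zeta/D_\zeta$ with $\zeta_y=i\delta(1+\xi_y)+H_y-H_y'$. Properties (P1) and (P2), applied on $Y$, bound the numerator. By (P3) and (P1), $\mathbb E'\ln|D_\zeta|$ is at least its value at $H'=H$, up to a sum of the form in (14). That value is nonnegative by (9).

*Step 2: chaining.* Lemma 2, averaged over each $H'_{y_i}$, gives

$$\mathbb E'\ln|\det G'(y_0,y_n)|\ge\sum_{i<n}\mathbb E'\ln|\det G'(y_i,y_{i+1})|-Cn.\tag{15}$$

*Step 3: a local lower bound for each term.* Let $G^Q$ be the lossless Green's function of $H'$ restricted to $Q=Q_i$, and put $\Delta=\det G^Q(y_i,y_{i+1})$. For $y\in\{y_i,y_{i+1}\}$ extend $\varphi_y=G^Q(\cdot,y)$ by zero, and set

$$\Xi=1+\sum_y\big(\|\varphi_y\|+2dt\,\delta^{-1}\|G^Q(\partial Q,y)\|\big).$$

Applying the lossy operator to $\varphi_y$ gives $G'(\cdot,y)=\varphi_y-G'f_y$, where $f_y$ is supported in $\mathcal T$ and $\|f_y\|\le2\delta\Xi$. By (9), $\|G'|_{\mathcal T}\|\le1/\delta$. Hence these columns of $G'$, and likewise the corresponding rows, have norm at most $3\Xi$ on $\mathcal T$. It follows that

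$$\|G'(y_i,y_{i+1})-G^Q(y_i,y_{i+1})\|\le6\delta\Xi^2 .$$

Let $a=1/(N+3)$ and $\Omega=\{\Xi\le\delta^{-a},\ |\Delta|\ge\delta^a\}$. For small $\delta$, on $\Omega$ we have $|\det G'(y_i,y_{i+1})|\ge|\Delta|/2$.

Off $\Omega$ we use a cruder bound. Let $\pi$ be a shortest path from $y_i$ to $y_{i+1}$, and let $\hat\pi$ be its 1-neighbourhood. Take as background the auxiliary medium with $\xi=0$ on $\hat\pi$. Relative to this background, $|D_{i\delta\xi}|\le2^{N|\hat\pi|}$ by (9). Lemma 3, (P1) and (P3) then give

$$\mathbb E_\xi\ln|\det G'(y_i,y_{i+1})|\ge-C\sum_{y\in\pi}\ln\frac{2+\|H'_y\|}{\delta}.\tag{16}$$

Define $\Psi_i$ as $\ln(|\Delta|/2)$ on $\Omega$ and as the right side of (16) off $\Omega$. Then $\Phi_i=\mathbb E'\Psi_i$ is a lower bound for the $i$-th term of (15), and it depends only on the disorder in $Q_i$. The $\Phi_i$ are identically distributed and bounded above, and $\langle e^{-\Phi_i}\rangle<\infty$.

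To compute their mean, note that $H'$ has the law of $H$. On $Q$, the resolvent identity writes $G^Q(\cdot,y)-G(\cdot,y)$ as a sum of $O(R^{d-1})$ products of a column of $G^Q$ and a block $G(y',y)$ with $y'\notin Q$. By Cauchy–Schwarz, the a priori bound and (L), its $(s_0/2)$-th moment is smaller than any power of $\delta$.

Combined with (L) and (12), this shows that outside an event of probability $O(\delta^c)$ the event $\Omega$ holds and $\Delta/\det G(y_i,y_{i+1})=1+o(1)$. Since $|\ln|\Delta||\le N\ln(1/\delta)$ on $\Omega$, we obtain

$$\lim_{\delta\to0}\langle\Phi_i\rangle=\langle\ln|\det G(0,z)|\rangle-\ln2 .$$

Fix $\delta$ so that $\langle\Phi_i\rangle\ge-N\gamma(z)-2\epsilon|z|$ and $\delta^sR^d\le1$.

*Step 4: many lanes.* The terms of $S=\sum_{i<n}\Phi_i$ have a finite range of dependence. Split $S$ into boundedly many sums of independent terms and apply Hölder's inequality. This gives $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$,

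$$\langle e^{-\sigma S}\rangle\le e^{\sigma n(N\gamma(z)+3\epsilon|z|)}.\tag{17}$$

Fix $s'\in(s,1)$, define $p$ by $s/s'+2/p=1$, and choose an integer $J\ge sp/\sigma_0$. Because $d\ge2$, there are $J$ lanes with disjoint tubes avoiding $0$, with starting points independent of $x$. Their sums $S_1,\dots,S_J$ are independent.

Join the ends of lane $j$ to $0$ and to $x$ by paths of total length at most $C\epsilon|x|$. Let $\alpha_j$ equal 1 on $Y$ and within distance 1 of these paths, and $2\delta$ on the rest of the tube. Then $\sum_y\alpha_j(y)^{s'}\le C\epsilon|x|$.

Lemma 3 and Steps 1–3 give $\ln\mathcal N^*_{\alpha_j}(0,x)\ge S_j-U_j$. Here $U_j$ is a sum of terms $C\ln(2+\|H_y\|)$ over at most $C\epsilon|x|$ distinct cavities. Using the lane with the largest $S_j$,

$$\frac1{|\det\mathsf G(0,x)|}\le\max_j\frac{\mathcal N^*_{\alpha_j}(0,x)}{|\det\mathsf G(0,x)|}\cdot\max_je^{U_j}\cdot e^{-(S_1+\dots+S_J)/J}.$$

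Raise this to the power $s$ and apply Hölder's inequality with exponents $s'/s$, $p$, $p$. The first factor contributes at most $Je^{C\epsilon|x|}$ by Lemma 1. So does the second, by independence of the $H_y$. The third contributes at most $e^{sN\gamma(x)+C\epsilon|x|}$ by (17). As $\epsilon$ was arbitrary, (13) follows. ∎

Let $\mathcal G=(E-H+iWW^\dagger)^{-1}$, so that $\mathcal I_r=\|\mathcal G(r,\cdot)W\|^2$.

**Proposition 6.** *For the cavity lattice, $x\ne0$ and all $\theta>0$,*

$${\rm Prob}(\mathcal I_r<\theta)\le C_\epsilon e^{\epsilon|x|}\big(\theta e^{2\gamma(x)}\big)^{\beta M/2}.\tag{18}$$

*For the Anderson model this holds with $\beta M/2$ replaced by any exponent in $(0,1/2)$.*

*Proof.* The second statement follows from (12), (13) and Markov's inequality.

For the first, let $X$ be the $N\times M$ block of $\mathcal G$ between cavity $x$ and the antenna sites. Write ${\rm vol}$ for the product of the singular values of a matrix. Appendix B shows that

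$$\langle({\rm vol}\,X)^{-\beta}\rangle\le C\langle|\det\mathsf G(x,0)|^{-\beta M/N}\rangle,\tag{19}$$

with $\mathsf G$ as in Proposition 5. Since $\beta M<N$, the right side is at most $C_\epsilon e^{\beta M\gamma(x)+\epsilon|x|}$.

By gauge invariance, $\mathcal I_r$ has the law of $\kappa\,e^\dagger XX^\dagger e$, with $e$ an independent uniform unit vector in $\mathbb F^N$. The matrix $XX^\dagger$ has rank $M$. Its entries lie in $\mathbb F$, because $\mathcal GW=GW(1+iK)^{-1}$.

As $N-M\ge2$, the projection of $e$ onto the range of $XX^\dagger$ has a bounded density. The event in (18) confines that projection to an ellipsoid of volume $C\theta^{\beta M/2}({\rm vol}\,X)^{-\beta}$. ∎

### D. Single-point intensity

Let $v=H_{rr}$ and write

$$\frac1{\mathcal G(r,r)}=\omega-v+i\Gamma,\qquad b=\frac{\mathcal G(r,\cdot)W}{\mathcal G(r,r)},\qquad\phi=\frac{\mathcal G(\cdot,r)}{\mathcal G(r,r)}.$$

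By the rank-one perturbation formula, none of $\omega$, $\Gamma$, $b$, $\phi$ and $u-u(r)\phi$ depends on $v$. Flux conservation, $\mathcal G-\mathcal G^\dagger=-2i\,\mathcal GWW^\dagger\mathcal G^\dagger$, gives $\Gamma=\|b\|^2$. Thus

$$I_r=\frac{|b_1|^2}{(\omega-v)^2+\Gamma^2}\ \le\ \mathcal I_r=\frac{\Gamma}{(\omega-v)^2+\Gamma^2},\qquad\mathbb E_v\,\mathcal I_r\le\pi\sup f.\tag{20}$$

*Upper bound in (4).* If $\mathcal I_r>\lambda$, then $\Gamma<1/\lambda$ and $|v-\omega|<1/\lambda$. On the other hand, with conditional probability at least $c$ we have $|v-\omega|\ge1$, and then $\mathcal I_r\le\Gamma$. Therefore

$${\rm Prob}(I_r>\lambda)\le\frac C\lambda\,{\rm Prob}(\Gamma<1/\lambda)\le\frac{C'}\lambda\,{\rm Prob}(\mathcal I_r<1/\lambda).\tag{21}$$

Now apply (18).

*Lower bound in (4).* The channels are equivalent, so ${\rm Prob}(I_r>\lambda)\ge M^{-1}{\rm Prob}(\mathcal I_r>M\lambda)$. Keeping only $|v-\omega|<\Gamma$ in (20) gives

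$${\rm Prob}(I_r>\lambda)\ge c\,\big\langle\Gamma;\ |\omega|\le C,\ \Gamma<1/(2M\lambda)\big\rangle.\tag{22}$$

By gauge invariance, replace the site $r$ by a uniform unit vector $e$ in cavity $x$. With $g=\mathcal G(x,x)$,

$$\Gamma=\frac{\kappa\|e^\dagger X\|^2}{|e^\dagger ge|^2},\qquad|\omega|\le\|H_x\|+\frac1{|e^\dagger ge|}.$$

By Lemmas 1 and 4 and by (12), the following hold together with probability at least $1/2$:

* $H_x$, $g$ and $g^{-1}$ have norm at most $C$;
* all singular values of $X$ are within a factor $C_\epsilon e^{\epsilon|x|}$ of $e^{-\gamma(x)}$.

Work on this event. The kernel $\mathcal K\subset\mathbb F^N$ of $XX^\dagger$ has dimension $N-M>N/2$. So $g$ maps some unit vector of its complex span back into that span, and the compression of $g$ to $\mathcal K$ has norm at least $1/C$. By polarization, $|e^\dagger ge|\ge c$ on a neighbourhood of fixed size of some unit vector of $\mathcal K$.

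For small $\theta$, the points of that neighbourhood at distance between $\theta/2$ and $\theta$ from $\mathcal K$ have measure at least $c\theta^{\beta M}$. At these points $|\omega|\le C$, and $\Gamma$ is within a factor $C_\epsilon e^{2\epsilon|x|}$ of $\theta^2e^{-2\gamma(x)}$.

Choose $\theta^2=c_\epsilon e^{2\gamma(x)-2\epsilon|x|}/\lambda$, which is small because $\lambda\ge e^{2\gamma(x)}$. Then the right side of (22) is at least $c_\epsilon\theta^{\beta M+2}e^{-2\gamma(x)-2\epsilon|x|}$. After renaming $\epsilon$, this proves Theorem 1(a). ∎

For the remaining statements we describe the samples that carry the mean intensity.

**Lemma 7.** *In both models, as $|x|\to\infty$,*

$$M\langle I_r\rangle=\langle\mathcal I_r\rangle\to\pi\rho,\qquad M\langle I_r;\mathcal M_r\rangle\to\pi\rho_*>0.$$

*Under the probability measure weighted by $I_r$, both $\ln I_r$ and $\ln\tau$ equal $2\gamma(x)+o(|x|)$ in probability, and the events $\{r_{\max}=r\}$ and $\mathcal M_r$ differ by a set of vanishing measure. Under the measure weighted by $\mathcal I_r$, $\ln\tau_W=2\gamma(x)+o(|x|)$ in probability.*

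*Proof.* Put $\phi_0=G(\cdot,r)/G(r,r)$. We have $\|(\mathcal G-G)\delta_r\|\le\|GW\|\,\|W^\dagger G\delta_r\|\to0$. Hence, in probability under the original measure, $\omega-\omega_0\to0$ and $\|\phi-\phi_0\|\to0$. By Lemma 4, $\ln\Gamma=-2\gamma(x)+o(|x|)$ in probability. The norms of $\phi$ and of $u-u(r)\phi$ are tight.

By (20), $\mathbb E_v\mathcal I_r-\pi f(\omega_0)$ is bounded and tends to zero in probability. The event $\mathcal M_r$ does not depend on $v$, and the channels are equivalent. This gives the two limits.

Also by (20), any $v$-independent event of vanishing probability has vanishing weight. So the statements of the first paragraph remain true under both weighted measures. Furthermore $\mathcal I_r\le1/\Gamma$, and

$$\langle I_r;\ I_r<\theta/\Gamma\rangle\le\sup f\cdot\int\min(\Gamma/v^2,\ \theta/\Gamma)\,dv\le C\sqrt\theta .$$

The same bound holds for $\mathcal I_r$. Taking $\theta=1/|x|$ shows that $I_r$ and $\mathcal I_r$, each under its own weight, equal $e^{2\gamma(x)+o(|x|)}$.

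For each incoming channel the field is $u(r)\phi$ plus a vector of tight norm. This gives the assertions on $\tau$ and $\tau_W$. It also gives $\|u/u(r)-\phi_0\|\to0$ under the weight $I_r$.

The variable $\max_{r'\ne r}|\phi_0(r')|$ has a law independent of $x$. This law has no atom at 1, because $\phi_0(r')$ has the form $a/(H_{r'r'}-a')$ as a function of $H_{r'r'}$. The assertion on $r_{\max}$ follows.

Finally, let the diagonal entries at all sites coupled to $r$ tend to infinity. Then $\phi_0\to\delta_r$ in $\ell^2$. So $\mathcal M_r$ has positive probability, and $\rho_*>0$. ∎

*Proof of Theorem 1(b).* Lemma 7 gives the limit of the mean and the lower bound in (5). For the upper bound,

$$\langle I_r^q\rangle\le e^{2(q-1)\gamma(x)}\langle I_r\rangle+\langle I_r^q;\ I_r>e^{2\gamma(x)}\rangle .$$

Integrating the tail given by (21) and Proposition 6 bounds the last term by $e^{2(q-1)\gamma(x)+o(|x|)}$. ∎

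### E. Maximal intensity and delay times

*Proof of Theorem 2.* The averages in (6) and (7) are

$$\sum_r\langle I_r;\ \tau\le\lambda\rangle\qquad\text{and}\qquad\sum_rF(x/\ell)\,\langle I_r;\ r_{\max}=r,\ I_r\le\lambda\rangle .$$

Suppose that $x/\ell\to y\ne0$ with $\gamma(y)\ne1$. By Lemma 7, the two brackets tend to $(\pi\rho/M)1_{\gamma(y)<1}$ and $(\pi\rho_*/M)1_{\gamma(y)<1}$ respectively.

By (20) they are uniformly bounded. By (L) they are also at most $\lambda\langle I_r^{s_0/2}\rangle\le C\lambda e^{-\mu|x|}$, so the sites with $|x|>C\ell$ contribute $o(1)$. Dominated convergence gives (6) and (7).

Summing over dyadic ranges of values bounds either tail by $C(\ln\lambda)^d/\lambda$. Conversely, the truncated means at $\lambda^{1+\epsilon}$ and at $\lambda$ eventually differ by more than 1. So either tail is eventually at least $\lambda^{-1-\epsilon}$. ∎

*Proof of Theorem 3.* The preceding argument, with the weight $\mathcal I_r$, shows that

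$$\ell^{-d}\sum_r\Big\langle\mathcal I_r\,\big|1_{\{\tau_W\le\lambda\}}-1_{\{\gamma_E(x/\ell)\le1\}}\big|\Big\rangle\to0$$

for each $E\in\mathcal E$, with a bound uniform in $E$. We may therefore replace the left side of (8) by

$$\ell^{-d}\sum_r\int_{\mathcal E}\mathcal I_r(E)\,1_{\{\gamma_E(x/\ell)\le1\}}\,dE .$$

The sets $\{\gamma_E\le1\}$ are convex and uniformly bounded, and $\langle\mathcal I_r\rangle\le C$. So, with arbitrarily small $L^1$ error, the indicator can be replaced by a finite sum of products $h(E)1_Q(x/\ell)$. Here $Q$ is a cube, and $h\ge0$ is continuous and supported in $\mathcal E$.

By the ergodic theorem for $h(H)_{rr}$, it now suffices to prove that $\langle h(H)_{rr}\rangle=\int h\rho\,dE$ and that

$$\pi^{-1}\int h\,\mathcal I_r\,dE-h(H)_{rr}\to0\quad\text{in }L^1\text{ as }|x|\to\infty.\tag{23}$$

The first claim holds because $-\pi^{-1}\langle{\rm Im}\,G(r,r;E+i\epsilon)\rangle$ is at most $\sup f$ and tends to $\rho(E)$.

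For (23), let $\mu_r$ be the probability measure whose Stieltjes transform is $\mathcal G(r,r;z)$. By flux conservation, its absolutely continuous part has density $\mathcal I_r/\pi$ on $\mathcal E$. For ${\rm Im}\,z>0$ we have $\mathcal G(r,r;z)-G(r,r;z)\to0$, and hence $\mu_r(h)-h(H)_{rr}\to0$ boundedly. So the positive part of the difference in (23) tends to zero in $L^1$. The mean of that difference tends to zero by Lemma 7, and (23) follows. ∎

## IV. Conclusion

In a localized lattice of chaotic cavities of dimension $d\ge2$, the intensity at a fixed site keeps the power-law tail of a single cavity. The tail begins at the inverse of the typical intensity. The brightest point of the medium obeys a different law, because it can move to whatever depth supports a sufficiently narrow resonance. Its truncated mean, like that of the delay time, measures the volume of the ball $\{2\gamma\le\ln\lambda\}$.

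We have not determined the single-point distribution between $e^{-2\gamma(x)}$ and $e^{2\gamma(x)}$, nor the subexponential factor in (4). The pointwise tails of Remark 3, uniform absorption and the metallic regime also lie outside this paper.

## Appendix A: All singular values decay at one rate

The inequality $\gamma_N\ge N\gamma$ is clear, so we prove the reverse. Fix $z_0\in\mathbb Z^d\setminus\{0\}$ and an integer $m$. Put $z=nz_0$ and let $n\to\infty$. We write $\lesssim$ for an inequality that holds up to a factor $e^{o(n)}$, with probability tending to one.

*Separated sources.* Choose a linear function $h\le\gamma$ with $h(z_0)=\gamma(z_0)$. Since $d\ge2$, there is a vector $e$ with $h(e)=0$ and $\gamma(e)=3\gamma(z_0)$. Let $a_j$ be a lattice point nearest to $jne$. Let $A_l$ consist of the $N$ sites $(a_j+lz,1)$, $1\le j\le N$. Put $X_l=G(A_0,A_l)$ and $Y_l=G(A_l,A_{l+1})$.

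The statement of Lemma 4 on single entries is already proved. Since $\gamma\ge h$, it gives $\|X_l\|\lesssim e^{-l\gamma(z)}$. It also shows that $Y_l$ is diagonally dominant, with $\|Y_l^{-1}\|\lesssim e^{\gamma(z)}$.

We show by induction that $|\det X_l|\gtrsim e^{-Nl\gamma(z)}$ for $l\le m$. This holds for $X_1=Y_0$. If it holds for $l$, then $\|X_l^{-1}\|\lesssim e^{l\gamma(z)}$, and $B=X_l^{-1}X_{l+1}Y_l^{-1}$ satisfies $\|B\|\lesssim1$.

For a diagonal loss $\xi\in\{0,1\}^N$ on $A_l$, and with $g=G(A_l,A_l)$,

$$G_{i\xi}(A_0,A_{l+1})=X_l(B-\Theta_\xi)Y_l,\qquad\Theta_\xi=i\xi(1+i\xi g\xi)^{-1}\xi .$$

The off-diagonal part of $g$ is exponentially small, so $\Theta_\xi={\rm diag}\big(i\xi_j/(1+ig_{jj})\big)+O(e^{-cn})$. The alternating sum of $\det(B-\Theta_\xi)$ over $\xi$ therefore has modulus $\prod_j|1+ig_{jj}|^{-1}$, up to an exponentially small error. Hence $|\det(B-\Theta_\xi)|\gtrsim1$ for some $\xi$.

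By (9) and Lemma 1, $|\det G_{i\xi}(A_0,A_{l+1})|\lesssim|\det X_{l+1}|$. This completes the induction.

*An algebraic inequality.* Let $P_1$ and $Q$ be $N\times N$ matrices, and let $P_2$ have $N$ rows and a bounded number of columns. We claim that

$$\sup_{\Theta\ {\rm admissible},\ \|\Theta\|\le1}{\rm vol}\,[P_1-Q\Theta,\ P_2]\ \ge\ c\ {\rm vol}\,[P_1,P_2,Q].\tag{A1}$$

Both sides scale in the same way under left multiplication. So we may assume that the rows of $[P_1,P_2,Q]$ are orthonormal. By compactness, it suffices to find one admissible $\Theta$ that gives rank $N$.

Take $\Theta$ giving the maximal rank and absorb it into $P_1$. Suppose this rank is less than $N$. Then there are a row $w\ne0$ with $w[P_1,P_2]=0$ and a column $v\ne0$ with $P_1v=0$. Necessarily $wQ\ne0$, so $wQ\Theta'v\ne0$ for some symmetric $\Theta'$. A small multiple of $\Theta'$ raises the rank, which is a contradiction.

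*Gathering the sources.* Let $x=mz$. Let $\mathcal C$ be a union of at most $N$ cavities including $x$, and let $y$ be another cavity with $|y-x|\le Cn$. Put

$$P=G(A_0,\mathcal C),\qquad Q=G(A_0,y),\qquad R=G(y,\mathcal C)=[R_1,R_2],\qquad R_1=G(y,x).$$

By (12) and the a priori bound, the matrix $S=\begin{pmatrix}R_1&R_2\\0&1\end{pmatrix}$ satisfies $\|S^{\pm1}\|\lesssim e^{Cn}$. Apply (A1) with $[P_1,P_2]=PS^{-1}$, and then apply Lemma 2 to each maximal minor:

$${\rm vol}\,[P,Q]\lesssim e^{Cn}\sup_\Theta{\rm vol}\,(P-Q\Theta R)\lesssim e^{Cn}\,{\rm vol}\,P .$$

Removing the cavities of $A_m$ one at a time in this way gives $|\det X_m|\lesssim e^{Cn}|\det G(A_0,x)|$. Since $G$ is Hermitian, the same argument applies at the other end. Thus

$$|\det G(0,mz)|\gtrsim e^{-Nm\gamma(z)-Cn},$$

with $C$ independent of $m$. Therefore $\gamma_N(z_0)\le N\gamma(z_0)+C/m$. Letting $m\to\infty$ finishes the proof. ∎

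## Appendix B: From $N$ open channels to $M$

Let $B$ be the first $k$ sites of cavity $0$, and put the loss $\kappa$ on $B$. Let $X_k$ be the block of the resulting Green's function between cavity $x\ne0$ and $B$. Set $\nu_k=({\rm vol}\,X_k)^{1/k}$ and $\sigma=\beta M$. To prove (19), it suffices to show that

$$\langle\nu_{k-1}^{-\sigma}\rangle\le C\langle\nu_k^{-\sigma}\rangle,\qquad M<k\le N .$$

Write $G(B,B)^{-1}=Z=h-\Sigma$ with $h=E-H|_B$, and write $G(x,B)=RZ^{-1}$. Both $R$ and $\Sigma$ are independent of $h$. With $|R|=(R^\dagger R)^{1/2}$,

$$\nu_k^k=\frac{\det|R|}{|\det(Z+i\kappa)|}.$$

This is within a factor $(1+\|h\|/\kappa)^k$ of $\bar\nu^k=\det|R|/|\det(\Sigma-i\kappa)|$. So it is enough to bound the conditional mean of $\nu_{k-1}^{-\sigma}$, given $R$ and $\Sigma$, by $C\bar\nu^{-\sigma}$.

By gauge invariance, the site being closed may be replaced by an independent uniform unit vector $e\in\mathbb F^k$. For an invertible matrix $A$ over $\mathbb F$, the direction $\psi$ of $A^{-1}e$ has density $|\det A|^\beta\|A\psi\|^{-\beta k}$ with respect to the uniform measure. In particular,

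$$\mathbb E_e\|Ae\|^{-\beta k}=|\det A|^{-\beta}.\tag{B1}$$

Let $P=1-ee^\dagger$. Then $X_{k-1}$ is the restriction of $R(Z+i\kappa P)^{-1}$ to $e^\perp$. The cofactor formula and (9) give

$$\nu_{k-1}^{k-1}=\frac{\det|R|\;\big\||R|^{-1}Ze\big\|}{|\det(Z+i\kappa P)|}\ge\nu_k^k\,\big\||R|^{-1}Ze\big\| .$$

Put $a=\sigma/(k(k-1))\le1$. By (B1) and Jensen's inequality,

$$\mathbb E_e\,\nu_{k-1}^{-\sigma}\le\nu_k^{-\sigma}\,\big|\det(Z+i\kappa)/\det Z\big|^a .$$

By the Taylor argument of Lemma 1, the last ratio has bounded conditional moments of every order below 1. So Hölder's inequality completes the proof whenever $a<1$.

The only remaining case is $\beta=2$, $M=1$, $k=2$. Let $w$ be the uniform unit vector spanning $e^\perp$, and let $\psi$ be the direction of $Z^{-1}w$. Then

$$\nu_1=\frac{\|RZ^{-1}w\|}{|1+i\kappa w^\dagger Z^{-1}w|}\ge\frac{\|R\psi\|}{\kappa+\|Z\psi\|}.$$

Use the density of $\psi$, together with $|\det Z|\le\|Z\|\,\|Z\psi\|$ and $\kappa\|Z\|\le|\det(Z+i\kappa)|$. This gives

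$$\mathbb E_w\,\nu_1^{-4}\le C\,|\det(Z+i\kappa)|^2\int\frac{1+\|Z\psi\|^{-2}}{\|R\psi\|^4}\,d\psi .$$

For fixed $\psi$, the vector $Z\psi$ is Gaussian and nondegenerate in three real directions. So $\|Z\psi\|^{-2}$ has bounded moments of every order below $3/2$. Averaging over $h$ and using (B1) gives $\mathbb E_{h,w}\,\nu_1^{-4}\le C\bar\nu^{-4}$. Jensen's inequality then gives the required bound for $\sigma=2$. ∎

## References

[1] Y. V. Fyodorov and E. Safonova, *Intensity statistics inside an open wave-chaotic cavity with broken time-reversal invariance*, arXiv:2305.12406.

[2] J. J. M. Verbaarschot, H. A. Weidenmüller and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[3] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[4] A. D. Mirlin, R. Pnini and B. Shapiro, arXiv:cond-mat/9803242.

[5] X. Cheng, X. Ma, M. Yépez, A. Z. Genack and P. A. Mello, Phys. Rev. B **96**, 180203 (2017).

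[6] M. Ya. Azbel, Phys. Rev. B **28**, 4106 (1983).

[7] C. Texier and A. Comtet, Phys. Rev. Lett. **82**, 4220 (1999).

[8] T. Kottos, arXiv:cond-mat/0508173.

[9] Y. V. Fyodorov, M. A. Skvortsov and K. S. Tikhonov, arXiv:2211.03376.

[10] S. E. Skipetrov and I. M. Sokolov, arXiv:1907.05299.

[11] J. W. Kantelhardt and A. Bunde, arXiv:cond-mat/0201356.

[12] A. M. Somoza, M. Ortuño and J. Prior, Phys. Rev. Lett. **99**, 116602 (2007).

[13] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993); M. Aizenman and S. Warzel, *Random Operators* (AMS, 2015).

[14] R. Peled, J. Schenker, M. Shamis and S. Sodin, *On the Wegner orbital model*, Int. Math. Res. Not. **2019**, 1030.

[15] I. Goldsheid and S. Sodin, arXiv:2012.03017.

[16] F. Wegner, Phys. Rev. B **19**, 783 (1979).

[17] A. D. Mirlin and Y. V. Fyodorov, Phys. Rev. Lett. **72**, 526 (1994).

[18] M. Aizenman and S. Warzel, J. Eur. Math. Soc. **15**, 1167 (2013).

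[19] I. Binder, M. Goldstein and M. Voda, J. Spectr. Theory **5**, 193 (2015).

[20] H. Kesten, *Aspects of first passage percolation*, Lecture Notes in Math. **1180** (Springer, 1986).

[21] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).
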